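# On the Probability Models Required by Rank-Based Estimation of Distribution Algorithms Without Elitism

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies what an estimation of distribution algorithm (EDA) can achieve with a given class of Bayesian networks under the best possible update rule. We allow unlimited memory and computation, but the algorithm learns only the ranking within each population. Cost is the worst case number of samples over the additively decomposable functions with a known interaction graph. The hard instances have integer values with $O(n)$ bits. We define a combinatorial parameter $\kappa$ and prove that identifying an optimal solution costs between $2^{\kappa-1}$ and $n2^{\kappa+w+4}$, where $w$ is the treewidth. For a fixed network of polylogarithmic in-degree, even sampling an optimal solution at quasi-polynomial cost requires polylogarithmic treewidth. For every fixed $k$, there are interaction graphs on which sampling an optimal solution costs $2^{\Theta(\sqrt n)}$ with every fixed network of in-degree $k$, but $O(n)$ with one of in-degree $k+1$. On certain graphs of bounded degree, it costs $2^{\Omega(n)}$ with every fixed network of in-degree $k$, but $O(n^2\log^2 n)$ with adaptively selected chains. Finally, the factorized distribution algorithm (FDA) with two-tournament selection, borders, and a large polynomial population solves in polynomial time a family of functions on which every first-order algorithm of this class needs $2^{\Omega(\sqrt n)}$ samples.**

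***Index Terms*—Bayesian network, black-box complexity, estimation of distribution algorithms (EDAs), factorized distribution algorithm (FDA), higher order statistics, treewidth.**

## I. Introduction

The designer of an estimation of distribution algorithm (EDA) must decide which dependencies its probability model can express. There are three common choices.

- No dependencies, as in the univariate marginal distribution algorithm (UMDA) and the compact genetic algorithm.
- A fixed network derived from the objective function, as in the factorized distribution algorithm (FDA) [2].
- A network selected anew in each generation, as in MIMIC [3], which uses chains.

Zhang [1] asked what is gained by going beyond the first choice. He showed that every strict local optimum is a stable point of the infinite-population UMDA. For an injective function that decomposes along a chain, the infinite-population FDA has only one asymptotically stable point, namely the global optimum. Global convergence is known for suitable exact factorizations under proportional selection [4] and, for a class of functions, under truncation selection [5].

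Much less is known about which dependencies are *necessary*. Gao and Culberson [6] used treewidth to show that exact factorizations can need exponential space. This leaves open whether approximate factorizations, such as those in [7], can do the same job. Bosman and Thierens [8] observed that a mismatched model can perform badly. Lower bounds on the runtime, such as [9] and [10], concern particular update rules, so they do not show that the model is responsible for the failure. Indeed, the difficulty of UMDA found in [10] disappears with other parameters [11].

The purpose of this paper is to separate the limitations of the model from those of the update rule. We follow the approach of ranking-based black-box complexity [12], but we restrict the sampling distributions and allow comparisons only within a population. To our knowledge, the resulting complexity has not been determined before for any class of networks. For worst case additively decomposable functions, we prove the following.

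- The cost of identifying an optimum is $2^\kappa$, up to a factor $O(n2^w)$, for every class of networks (Theorem 4).
- For fixed networks, small treewidth is necessary as well as sufficient (Theorems 5 and 8). This is a converse to the factorization theorem of [2].
- For fixed networks, each additional order of statistics reduces the cost of finding an optimum from $2^{\Theta(\sqrt n)}$ to $O(n)$ on some interaction graphs (Theorem 9).
- Adaptive selection of chains can need exponentially fewer samples than every fixed network of bounded in-degree, although the interaction graph is known (Theorem 10).

The upper bounds in these theorems use specially designed update rules. Theorem 12 shows that the FDA of [1], with borders, already outperforms every first-order rule on a family of chain functions.

## II. Preliminaries

Let $V=\{1,\dots,n\}$ and $\Omega=\{0,1\}^n$. For $x,y\in\Omega$, let $D(x,y)=\{v:x_v\ne y_v\}$. We write $\oplus$ for addition modulo two and $\log$ for the binary logarithm.

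Let $H$ be a graph on $V$. An *additively decomposable function on $H$* ($H$-ADF) has the form
$$f(x)=\sum_K f_K(x_K),$$
where $K$ ranges over the cliques of $H$, including single vertices, and the $f_K$ are real valued. A set is *connected* if it is nonempty and induces a connected subgraph of $H$.

Given an ordering of $V$, delete all vertices that precede $v$, and let $C_v$ be the component containing $v$. Let $B_v$ be the set of vertices outside $C_v$ that have a neighbor in $C_v$. All of them precede $v$. The *treewidth* $w$ of $H$ is the minimum of $\max_v|B_v|$ over all orderings. This is the usual definition by vertex elimination, read in reverse order [13].

A *network* is a directed acyclic graph $G$ on $V$, with parent sets $\mathrm{Pa}(v)$. Let $PF(G)$ be the set of probability density functions (pdfs)
$$p(x)=\prod_{v}\pi_v\bigl(x_v\mid x_{\mathrm{Pa}(v)}\bigr).$$
The *in-degree* of $G$ is $\max_v|\mathrm{Pa}(v)|$. Fitting a network of in-degree $k$ uses statistics of order $k+1$. We denote by $G_0$ the network without arcs. A network of in-degree at most $k$ can be colored with $k+1$ colors so that no vertex has the color of one of its parents, by coloring greedily in topological order.

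A *source* of a set $S\subseteq V$ is a vertex of $S$ that has no parent in $S$. Let $\sigma_G(S)$ be the number of sources of $S$. For a nonempty class $\mathcal G$ of networks, define
$$\kappa(\mathcal G,H)=\max_{S\text{ connected}}\ \min_{G\in\mathcal G}\sigma_G(S). \tag{1}$$
Connectivity always refers to $H$, and sources to $G$. We write $G$ for the class $\{G\}$, and define
$$\rho(G,H)=\min_{Z\subseteq V}\bigl(|Z|+\kappa(G,H-Z)\bigr), \tag{2}$$
where the last term is zero for $Z=V$. The special case $\rho(G_0,H)$ is the vertex integrity of $H$ [14].

## III. Rank-Based EDAs and FDA

### A. Rank-Based EDAs

We consider the maximization of an unknown $H$-ADF $f$. A *$\mathcal G$-EDA* knows $H$ and repeats the following steps.

Step 1) Choose $G\in\mathcal G$, a pdf $p\in PF(G)$, and a population size $\lambda$. The choice may be randomized and may depend in any way on all earlier samples and rankings.

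Step 2) Draw $\lambda$ independent samples from $p$.

Step 3) Receive the sign of $f(x)-f(y)$ for all pairs $x,y$ in this population.

When it stops, the algorithm outputs a point. It has *budget* $T$ if it never draws more than $T$ samples in total.

This definition includes the nonelitist forms of the algorithms in Section I, with tournament, truncation, or ranking selection. It allows arbitrary learning rates, borders, restarts, and parameter adaptation. It excludes elitism and other mechanisms that compare points from different populations. Some restriction of this kind is needed, since otherwise degenerate pdfs could be used to compare any two points.

Let $T_{\rm id}(\mathcal G,H)$ be the least budget with which some $\mathcal G$-EDA *outputs* a maximizer of every $H$-ADF with probability at least $3/4$. Define $T_{\rm hit}(\mathcal G,H)$ in the same way, requiring only that a maximizer is *sampled* at least once. The first quantity corresponds to convergence of the model, as studied in [1], and the second to the usual runtime. Clearly, $1\le T_{\rm hit}\le T_{\rm id}+1$.

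### B. FDA

By FDA we mean the algorithm of [1] with borders $\varepsilon$. Its network is the chain $1\to2\to\cdots\to n$, and its initial pdf is uniform. In each generation it draws $\lambda$ samples and holds $\lambda$ independent tournaments, each between two distinct, uniformly chosen members of the population. It replaces each conditional probability by the corresponding relative frequency among the winners, and clips the result to $[\varepsilon,1-\varepsilon]$. A conditional probability is left unchanged if no winner satisfies its condition.

## IV. The Cost of Optimization With a Given Model

### A. Comparing Two Points

The number of sources determines how easily two points can be placed in the same population.

**Lemma 1:** Let $S\ne\emptyset$ and $s=\sigma_G(S)$.

1) If $X,Y$ are independent samples from $p\in PF(G)$, then, for every $a\in\{0,1\}^S$,
$$P\{D(X,Y)=S\}\le2^{-s},\qquad P\{D(X,Y)=S,\ X_S=a\}\le4^{-s}.$$

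2) If $D(x,y)=S$, then a $G$-EDA can compare $x$ and $y$ using at most $2^{s+2}$ samples in expectation.

*Proof:* 1) Generate $X$ and $Y$ together in topological order. Suppose that the values generated before a source $v$ are consistent with the event in question. Then $X$ and $Y$ agree on $\mathrm{Pa}(v)$, so $X_v$ and $Y_v$ are conditionally independent bits with the same mean $q$. They differ with probability $2q(1-q)\le1/2$. They differ in a prescribed direction with probability $q(1-q)\le1/4$. Multiplying over the sources gives both bounds.

2) Define $p$ as follows. For $v\notin S$, put $X_v=x_v$. At each source, toss a fair coin. For every other $v\in S$, choose a parent $u\in S$ and put $X_v=x_v\oplus X_u\oplus x_u$. Then $p(x)=p(y)=2^{-s}$. A population of size $2^{s+1}$ contains both points with probability at least $1-2e^{-2}>1/2$. Repeat until this happens. ■

The instability proofs in [1] use pdfs supported on two points, which is the case $s=1$. Lemma 1 measures the price of a comparison for which no such pdf is available. We next show that this price cannot always be avoided by making other comparisons.

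Let $f_1,\dots,f_M$ have unique and pairwise distinct maximizers. Call $(x,y)$ a *revealing pair* if the sign of $f_i(x)-f_i(y)$ depends on $i$.

**Lemma 2:** Suppose that two independent samples form a revealing pair with probability at most $\beta$, for all $G\in\mathcal G$ and $p\in PF(G)$. Let $i$ be uniformly distributed. A $\mathcal G$-EDA with budget $T$, run on $f_i$, outputs the maximizer with probability at most $1/M+\beta T^2/2$. It samples the maximizer with probability at most $T/M+\beta T^2/2$.

*Proof:* Run the algorithm on all $M$ functions with the same random numbers. Let $E$ be the event that some population in the run on $f_1$ contains a revealing pair. Given the past, a population of size $\lambda$ contains at most $\beta\lambda^2/2$ unordered revealing pairs in expectation. The population sizes sum to at most $T$, so $P(E)\le\beta T^2/2$.

Outside $E$, all $M$ runs coincide, by induction on the generations. Their common output is correct for at most one $i$, and their common samples contain the maximizer for at most $T$ values of $i$. ■

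We now construct functions with few revealing pairs. A *check* is a clique $K$ of $H$, and $x$ *satisfies* it if $\sum_{v\in K}x_v$ is even. Take checks $K_1,\dots,K_m$ of size at most $r$, and let $\mathcal C$ be the linear space of points satisfying all of them.

Number the odd patterns on $K_j$ from $1$ to $2^{|K_j|-1}$. Let $c_j(x)$ be the number of the pattern $x_{K_j}$ if it is odd, and zero otherwise. For $z\in\mathcal C$, put
$$f_z(x)=-(n+1)\sum_{j=1}^m(2^{r-1}+1)^{j-1}c_j(x)-|D(x,z)|. \tag{3}$$
This is an $H$-ADF with unique maximizer $z$.

The sum in (3) determines all the $c_j(x)$. If it differs at $x$ and $y$, then it decides their comparison for every $z$. Hence, if $(x,y)$ is revealing, then
$$x\ne y,\ \text{ and for every } j,\ \text{ either both points satisfy } K_j \text{ or } x_{K_j}=y_{K_j}. \tag{4}$$
In particular, $x\oplus y\in\mathcal C\setminus\{0\}$.

**Lemma 3:** Let $S_1,\dots,S_t$ be disjoint connected sets with union $U$. Suppose that, for every $G\in\mathcal G$, each $S_i$ contains at least $s\ge1$ sources of $U$.

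1) If $t=1$, then $T_{\rm id}(\mathcal G,H)\ge2^{s-1}$.

2) If $t=s$, then $T_{\rm hit}(\mathcal G,H)>2^t/(3\sqrt t)$.

*Proof:* Take as checks the edges of a spanning tree of each $S_i$ and the single vertices outside $U$. Then $\mathcal C$ consists of the $M=2^t$ points that are constant on each $S_i$ and zero outside $U$.

Let $(x,y)$ be revealing. By (4), $D(x,y)$ is the union of some $j\ge1$ of the sets $S_i$. Every tree edge in these sets carries different patterns in $x$ and $y$, so it is satisfied. Thus $x$ is constant on each of these sets, which leaves $2^j$ possibilities for its restriction to $D(x,y)$. Moreover, $D(x,y)$ has at least $sj$ sources. By Lemma 1, we may take
$$\beta=\sum_{j=1}^t\binom tj2^j4^{-sj}=(1+2\cdot4^{-s})^t-1.$$

For $t=1$, Lemma 2 gives $3/4\le1/2+4^{-s}T_{\rm id}^2$, which proves 1). For $t=s$, we have $\beta\le\exp(2t4^{-t})-1\le4t4^{-t}$. A budget of at most $2^t/(3\sqrt t)$ then gives success probability at most $1/3+2/9<3/4$, which proves 2). ■

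The functions used in this proof have only pairwise interactions. Their values are integers of absolute value less than $(n+1)3^n$.

### B. Identifying an Optimal Solution

**Theorem 4:** Let $H$ have treewidth $w$, let $\mathcal G$ be any nonempty class of networks, and let $\kappa=\kappa(\mathcal G,H)$. Then
$$2^{\kappa-1}\le T_{\rm id}(\mathcal G,H)\le n\,2^{\kappa+w+4}.$$

*Proof:* The lower bound follows from Lemma 3, applied to a set attaining the maximum in (1).

For the upper bound, we carry out nonserial dynamic programming [15] and show that it compares only points whose difference is connected. We may assume that $f$ is injective. Indeed, adding a sufficiently small positive multiple of $\sum_v2^vx_v$ gives an injective $H$-ADF and amounts to breaking ties by a known rule.

Fix an ordering with $|B_v|\le w$ for all $v$. Every clique meeting $C_v$ lies in $C_v\cup B_v$. Therefore, the best assignment of $C_v$ depends only on the assignment $b$ of $B_v$. We compute these best assignments from the last vertex to the first.

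Each component of $C_v\setminus\{v\}$ equals $C_u$, where $u$ is its first vertex, and $B_u\subseteq B_v\cup\{v\}$. Given $b$ and $a\in\{0,1\}$, let $x^a$ equal $b$ on $B_v$, $a$ at $v$, the known best assignments on these components, and zero elsewhere. One comparison of $x^0$ with $x^1$ gives the best assignment of $C_v$.

We claim that $D=D(x^0,x^1)$ is connected. We use the exchange argument that underlies partition crossover [16]. Suppose that $D$ has a component $D'$ not containing $v$. Exchange the values of $x^0$ and $x^1$ on $D'$ to obtain $y^0$ and $y^1$. A clique meets at most one component of $D$, so its two patterns are either interchanged or unchanged. Hence
$$f(y^0)+f(y^1)=f(x^0)+f(x^1).$$
On the other hand, $y^a\ne x^a$, and these two points differ only inside $C_v\setminus\{v\}$. Thus $f(y^a)<f(x^a)$ for both $a$, a contradiction.

There are at most $n2^w$ comparisons. By (1) and Lemma 1, each costs at most $2^{\kappa+2}$ samples in expectation. The components of $H$ are among the sets $C_v$, so we obtain a maximizer at expected cost at most
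$$n2^{\kappa+w+2}. \tag{5}$$
By Markov's inequality, four times this budget suffices with probability at least $3/4$. ■

This theorem determines the cost, up to a factor $O(n)$, for every class of networks on every graph of bounded treewidth.

*Remark 1:* Let $H$ be connected. For $G_0$, we have $\kappa=n$, so no first-order algorithm improves on exhaustive search by more than a constant factor. If the algorithm may select any network with at most $m<n$ arcs, then $\kappa=n-m$. If it may select any product of joint distributions on groups of at most $b$ variables, then $\kappa=\lceil n/b\rceil$.

In these three cases, the lower bound needs only coefficients of size $O(n)$. Let $W(x)$ be the number of edges of $H$ whose ends differ, and put
$$f_\pm(x)=-2\Bigl(2nW(x)+\sum_vx_v-nx_1\Bigr)\pm x_1.$$
The quantity $\sum_vx_v-nx_1$ lies in $[0,n-1]$ if $x_1=0$, and in $[1-n,0]$ if $x_1=1$. A revealing pair has equal values of the bracket and different first bits, so it consists of the two constant strings. Lemmas 1 and 2 now apply with $S=V$.

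### C. Fixed Networks and Treewidth

The exact factorization $\mathrm{Pa}(v)=B_v$ has $\kappa=1$. Indeed, if $u$ belongs to a connected set but is not its first vertex, then the set is not contained in $C_u$ and must meet $B_u$. The next theorem gives the price of using fewer parents.

**Theorem 5:** If $H$ has treewidth $w$ and $G$ has in-degree at most $k$, then
$$(k+1)\,\kappa(G,H)\ge w+1. \tag{6}$$
Consequently, with $\kappa=\kappa(G,H)$,
$$\kappa-1\le\log T_{\rm id}(G,H)\le(k+2)\kappa+\log n+3.$$

*Proof:* Order $V$ topologically for $G$, and choose $v$ with $|B_v|\ge w$. In a coloring of $G$ with $k+1$ colors, some subset $I\subseteq B_v\cup\{v\}$ of size at least $(w+1)/(k+1)$ has a single color. The set $S=C_v\cup I$ is connected.

A parent of a vertex of $I$ precedes $v$, so it is not in $C_v$. By the coloring, it is not in $I$. Thus every vertex of $I$ is a source of $S$, which proves (6). The rest follows from Theorem 4. ■

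For bounded in-degree and arbitrary $H$, identification therefore has polynomial cost if and only if $\kappa=O(\log n)$.

Sampling an optimum can be easier than identifying it, because an algorithm can try all the candidates it is unable to distinguish. We need two lemmas to treat this case.

**Lemma 6:** Let $G$ have in-degree at most $k$, and let $t\ge1$. If there are $8(k+1)t$ disjoint connected sets with at least $2t$ sources each, then $\log T_{\rm hit}(G,H)\ge t/2-2$.

**Lemma 7:** Let $H$ have treewidth $w$. If a family of connected sets has at most $m$ pairwise disjoint members, then some set of at most $m(w+1)$ vertices meets every member.

*Proofs:* See the Appendix. ■

Lemma 7 is standard. We also use the following theorem of Chekuri and Chuzhoy [17, Theorem 1.1], who combine the two facts for other covering problems. There is an absolute constant $\alpha$ such that a graph of treewidth $w$ contains $h$ vertex-disjoint subgraphs of treewidth at least $r$ whenever
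$$hr^2\le \frac{w}{\alpha\log^\alpha(w+2)}. \tag{7}$$

**Theorem 8:** Let $H$ have treewidth $w$, and let $G$ have in-degree at most $k$. Put $\rho=\rho(G,H)$, $T=T_{\rm hit}(G,H)$, and $L=(k+1)(3+\log T)$. Then
$$\frac{\rho}{20(k+1)(w+1)}-3\le\log T\le(k+2)\rho+\log n+4. \tag{8}$$
Moreover, with absolute implied constants,
$$w=O(L^3\log^\alpha L),\qquad\rho=O(L^4\log^\alpha L). \tag{9}$$

*Proof:* Let $Z$ attain the minimum in (2), and put $\kappa'=\kappa(G,H-Z)$. For each assignment of $Z$, optimize the remaining variables by the method of Theorem 4, and sample the resulting point. By (5) and (6), the expected cost is at most
$$2^{|Z|}\bigl(n2^{(k+2)\kappa'+1}+1\bigr)\le n2^{(k+2)\rho+2}.$$
Markov's inequality gives the upper bound in (8).

Let $t\ge1$ be the least integer for which the hypothesis of Lemma 6 fails. Then $\log T\ge t/2-3$. This is trivial for $t=1$, and otherwise follows from Lemma 6 applied to $t-1$. Hence $(k+1)t\le2L$.

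By Lemma 7, at most $8(k+1)t(w+1)$ vertices meet every connected set that has at least $2t$ sources. Therefore
$$\rho\le8(k+1)t(w+1)+2t\le20(w+1)L, \tag{10}$$
which is the lower bound in (8).

Finally, put $h=8(k+1)t$ and $r=2(k+1)t$. By (6), applied to the restriction of $G$, every subgraph of treewidth at least $r$ contains a connected set with at least $2t$ sources. By the choice of $t$, inequality (7) must fail. Thus
$$\frac{w}{\alpha\log^\alpha(w+2)}<32(k+1)^3t^3\le256L^3.$$
This proves the first bound in (9), and (10) gives the second. ■

For bounded $k$ and $w$, this theorem says that the runtime can be made polynomial exactly when $\rho=O(\log n)$. For arbitrary graphs, it gives a converse to the factorization theorem. *A family of graphs admits fixed networks of polylogarithmic in-degree with quasi-polynomial $T_{\rm hit}$ if and only if its treewidth is polylogarithmic.* Necessity follows from (9), and sufficiency from Theorem 4 with the exact factorization.

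### D. The Benefit of One More Order

Let $H_{n,r}$ be the graph in which distinct vertices $u,v$ are adjacent when $|u-v|\le r$. The $H_{n,1}$-ADFs are the chain functions studied in [1].

**Theorem 9:** Let $k\ge0$, $H=H_{n,k+1}$, and $t=\lfloor\sqrt n/(k+1)\rfloor\ge1$.

1) Every network $G$ of in-degree at most $k$ satisfies
$$\frac{2^t}{3\sqrt t}<T_{\rm hit}(G,H)\le n2^{2(k+2)\sqrt n+4},\qquad T_{\rm id}(G,H)\ge2^{n/(k+1)^2-1}.$$

2) Some network $G'$ of in-degree at most $k+1$ satisfies $T_{\rm id}(G',H)\le n2^{k+6}$.

3) For chain functions, $\log T_{\rm hit}(G_0,H_{n,1})=\sqrt n+O(\log n)$.

*Proof:* 1) For each vertex, choose a residue class modulo $k+1$ that contains none of its parents. Also color $G$ with $k+1$ colors. Some set $I$ of at least $n/(k+1)^2\ge t^2$ vertices has a common chosen class $R\subseteq V$ and a common color. Every vertex of $I$ is then a source of $U=R\cup I$.

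Consecutive elements of $U$ differ by at most $k+1$, so every nonempty intersection of $U$ with an interval is connected. Part 1) of Lemma 3, applied to $U$, bounds $T_{\rm id}$. Next, cut $V$ into $t$ intervals containing at least $t$ elements of $I$ each. Part 2) of Lemma 3, applied to their intersections with $U$, bounds $T_{\rm hit}$ from below.

For the upper bound, let $\ell=\lceil\sqrt n\rceil$, and let $Z$ be the union of the intervals $[j\ell-k,j\ell]$ with $1\le j\le n/\ell$. Then $|Z|\le(k+1)\sqrt n$, and each component of $H-Z$ has fewer than $\sqrt n$ vertices. Hence $\rho(G_0,H)\le(k+2)\sqrt n$. Apply (8) to $G_0$, and note that $PF(G_0)\subseteq PF(G)$.

2) In the natural ordering, $|B_v|\le k+1$. Apply Theorem 4 to the exact factorization.

3) The lower bound is contained in 1). For the upper bound, use the set $Z$ above with $k=0$. Each component of $H-Z$ is a path with at most two neighbors in $Z$. By (5), optimizing all components for all assignments of their neighbors has expected cost $O(n2^{\sqrt n})$. The results determine an optimal extension of each of the at most $2^{\sqrt n}$ assignments of $Z$. Sample all these extensions, and apply Markov's inequality. ■

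For fixed $k$, this theorem exhibits a threshold. If a fixed network has one parent too few per vertex, then no placement of its arcs improves on first-order statistics by more than a constant factor in the exponent. One additional parent makes the cost linear.

### E. The Benefit of Model Selection

Model selection is usually justified by ignorance of the interaction graph. The following theorem shows that it can be necessary even when the graph is known. Let $\mathcal P$ be the class of all directed paths through $V$, which is the model class of MIMIC.

**Theorem 10:** There is an absolute constant $c>0$ with the following property. For every fixed $k$ and infinitely many $n$, there is a graph $H$ of maximum degree $O(k+1)$ such that
$$T_{\rm hit}(G,H)\ge2^{cn/(k+1)-2}$$
for every network $G$ of in-degree at most $k$, whereas $T_{\rm id}(\mathcal P,H)=O(n^2\log^2n)$.

*Proof:* By Gallager [18], there is a constant $0<\delta<1$ such that, for infinitely many $N$, some binary linear code of length $N$ has the following properties. It is defined by $N/2$ parity checks of at most six bits each, every bit is in at most three checks, and every nonzero codeword has at least $\delta N$ ones.

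Let $m=\lceil2(k+1)/\delta\rceil$ and $n=mN$. Replace each bit by a group of $m$ vertices. Join two vertices in different groups if their bits share a check. The resulting graph $H$ has maximum degree at most $15m$.

Given $G$, choose one representative from each group independently and uniformly. Call a representative *spoiled* if one of its parents is a representative. The expected number of spoiled representatives is at most $kN/m\le d$, where $d=\delta N/2$. Fix a choice with at most $d$ spoiled representatives.

Impose the checks of the code on the representatives, and impose a single-vertex check on every other vertex. The solution space has dimension at least $N/2$. Add further single-vertex checks until its dimension is $t=\lfloor d/3\rfloor$, and call the resulting space $\mathcal C$.

The support of each nonzero element of $\mathcal C$ contains at least $d$ unspoiled representatives, and these are sources of the support. For the functions (3), Lemma 1 and (4) give $\beta\le2^{t-d}\le4^{-t}$. By Lemma 2, a budget of at most $2^{t-1}$ gives success probability at most $1/2+1/8<3/4$. Since $m\le3(k+1)/\delta$, the lower bound holds with $c=\delta^2/18$.

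For the upper bound, we use a theorem of Cohen-Addad *et al.* [19, Theorem 1.1]. It states that an unknown real linear function can be optimized over any known set $F\subseteq\{0,1\}^q$ with $O(q\log^2q\,\log|F|)$ comparisons between elements of $F$, in expectation. Up to a constant, an $H$-ADF is a linear function of the monomials $\prod_{v\in K}x_v$, where $K$ ranges over the $O(n)$ cliques of $H$. Hence $O(n^2\log^2n)$ comparisons suffice.

A path that lists $D(x,y)$ first gives this set a single source. By Lemma 1, each comparison costs at most eight samples in expectation. Markov's inequality completes the proof. ■

*Remark 2:* The upper bound in Theorem 10 counts samples. It does not assert that the computation between generations takes polynomial time.

### F. FDA Against All First-Order Algorithms

We finally show that ordinary selection and frequency estimation can realize the advantage of second-order statistics. Let $n=\ell^2$, and cut $V$ into $\ell$ consecutive blocks of length $\ell$. For $z\in\{0,1\}^\ell$, define
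$$e_v(x)=\begin{cases}x_v\oplus z_i,&\text{if } v\text{ is the first position of block }i,\\ x_v\oplus x_{v-1},&\text{otherwise,}\end{cases}$$
$$g_z(x)=-\sum_{v=1}^n2^ve_v(x).$$
Each $g_z$ is an injective chain function. Its maximizer equals $z_i$ throughout block $i$. We say that $x$ has an *error* at $v$ if $e_v(x)=1$.

Let $p^s$ denote the distribution of the better of two independent samples from $p$.

**Lemma 11:** In a generation of FDA with pdf $p$, the number of winners in a set $E\subseteq\Omega$ has mean $\lambda p^s(E)$ and variance at most $5\lambda p^s(E)$.

*Proof:* See the Appendix. ■

**Theorem 12:** Let $n=\ell^2$ be sufficiently large.

1) For every $G_0$-EDA with budget at most $2^{\ell/3}$, there is a $z$ such that it samples the maximizer of $g_z$ with probability at most $\ell2^{-\ell/3}$.

2) For every $z$, with probability $1-O((\log n)/n)$, FDA with $\varepsilon=n^{-4}$ and $\lambda=n^{26}$ reaches within $O(n^2\log n)$ generations a pdf that gives the maximizer of $g_z$ probability at least $1-3n^{-3}$.

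*Proof:* 1) The comparison of distinct points $x,y$ is decided by the largest $v$ with $e_v(x)\ne e_v(y)$. This position does not depend on $z$. The outcome can depend on $z$ only if $v$ is the first position of a block, and then $x$ and $y$ differ throughout that block. Under a product distribution, this has probability at most $2^{-\ell}$ for each block. Apply Lemma 2 with $M=2^\ell$ and $\beta=\ell2^{-\ell}$.

2) A *row* at position $v\ge2$ is one of the two events $A=\{x_{v-1}=s\}$, $s\in\{0,1\}$. The only row at position $1$ is $A=\Omega$. For a row at $v$, put $A_j=A\cap\{e_v=j\}$, and define its *height* by
$$h=\ln\frac{p(A_1)}{p(A_0)}-\ln\frac{\varepsilon}{1-\varepsilon}.$$
The borders ensure that $p(A)\ge\varepsilon$, $p(A_j)\ge\varepsilon^2$, and $0\le h\le8\ln n$. If $h\le1$, then $p(A_1)/p(A)\le3\varepsilon$.

Put $t_0=n\lceil112\,n\ln n\rceil$. We have $p^s(A_j)\ge p(A_j)^2\ge n^{-16}$. By Lemma 11 and Chebyshev's inequality, the number of winners in $A_j$ has relative error greater than $n^{-3}/3$ with probability at most $45n^{-4}$. There are at most $4n$ such sets in each generation. Hence, with probability $1-O((\log n)/n)$, no such deviation occurs in the first $t_0$ generations. We assume this from now on. Before clipping, the new logarithmic odds of an error in any row are then at most
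$$\ln\frac{p^s(A_1)}{p^s(A_0)}+n^{-3}. \tag{11}$$

Fix $v$, and suppose that all rows at later positions have height at most one. Let $B$ be the event that there is an error at $v$ or later. Put $b=p(B)$ and $\gamma=3n\varepsilon$. For a row $A$ at $v$, we have $p(A_0\setminus B)\ge(1-\gamma)p(A_0)$. Every point outside $B$ beats every point in $B$. Therefore
$$p^s(A_0)\ge p(A_0\setminus B)\bigl(2b+p(A_0\setminus B)\bigr)\ge(1-\gamma)^2p(A_0)\bigl(2b+p(A_0)\bigr).$$
A winner lies in $A_1$ only if both contestants lie in $B$ and at least one lies in $A_1$. Thus
$$p^s(A_1)\le p(A_1)\bigl(2b-p(A_1)\bigr).$$
Substitute these bounds into (11), and use $-2\ln(1-\gamma)\le3\gamma$. The new height satisfies
$$h'\le\max\Bigl\{0,\ h-\frac{p(A)}{2b+p(A)}+\eta\Bigr\},\qquad\eta=10n^{-3}. \tag{12}$$

Call a row *high* if its height exceeds $1/2$. If there is a high row at $v$, choose one with the largest $p(A)$. Then
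$$b\le2p(A)+3n\varepsilon\le(3n+2)p(A).$$
By (12), the height of this row decreases by at least $1/(6n+5)-\eta$. The height of the other row increases by at most $\eta$. Their sum, which is at most $16\ln n$, therefore decreases by at least $1/(7n)$. After at most $112\,n\ln n$ generations, there is no high row at $v$. We then call $v$ *finished*.

Apply this argument to $v=n,n-1,\dots,1$ in turn. By (12), a row at a finished position gains at most $\eta$ per generation, as long as all later rows have height at most one. Since $1/2+\eta t_0\le1$ for large $n$, induction on the generations shows that all rows at finished positions keep height at most one up to time $t_0$. The supposition made above thus holds whenever it is used.

At time $t_0$, all positions are finished. The probability that a sample has any error is then at most $3n\varepsilon=3n^{-3}$. ■

We have not tried to minimize the population size in this theorem.

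## V. Conclusion

We have studied rank-based EDAs that compare points only within a population. The cost of identifying an optimum of an additively decomposable function is governed by the number of sources that a connected set of variables can have in the model. For fixed networks, no update rule compensates for a missing order of statistics, and approximate factorizations of small in-degree do not overcome large treewidth. Adaptive model selection can remove these obstacles as far as the number of samples is concerned.

The results are worst case results. Except in Remark 1, the hard functions have exponentially large coefficients, and the lower bounds do not cover elitist algorithms. The following questions remain open.

- Can the factor $2^w$ in Theorem 4 be replaced by a polynomial in the number of cliques of $H$?
- Can the fourth power in (9) be reduced to the first?
- What is the analogue of Theorem 8 for integer functions of polynomial range?
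- Do the scoring rules used in practice realize the advantage of model selection in Theorem 10?

## Appendix

*Proof of Lemma 6:* Mark $2t$ sources in each of the given sets. Keep each set independently with probability $1/(4(k+1))$. Call a marked vertex *spoiled* if one of its parents lies in a kept set. Such a parent cannot belong to the vertex's own set.

Given that a set is kept, each of its marked vertices is therefore spoiled with probability at most $1/4$. By Markov's inequality, at least $t$ of them are unspoiled with probability at least $1/2$. Hence the expected number of kept sets with at least $t$ unspoiled vertices is at least $t$.

Choose an outcome with at least $t$ such sets, and retain exactly $t$ of them. Their unspoiled vertices are sources of their union. Lemma 3 gives $T_{\rm hit}>2^t/(3\sqrt t)\ge2^{t/2-2}$. ■

*Proof of Lemma 7:* We use induction on $m$. An empty family needs no vertices. Otherwise, fix an ordering with all $|B_v|\le w$, and choose a member $S$ whose first vertex $v$ is as late as possible. Then $S\subseteq C_v$.

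A member that meets $C_v$ but avoids $B_v\cup\{v\}$ would lie in $C_v\setminus\{v\}$, contrary to the choice of $v$. Thus all members avoiding $B_v\cup\{v\}$ are disjoint from $S$, and at most $m-1$ of them are pairwise disjoint. Apply the induction hypothesis to these members, and add $B_v\cup\{v\}$ to the resulting set. ■

*Proof of Lemma 11:* Put $q=p^s(E)$, and let $I_j$ indicate that tournament $j$ has its winner in $E$. Conditional on all the chosen indices, each $I_j$ has mean $q$, and two tournaments with disjoint indices are independent. Two tournaments share an index with probability at most $4/\lambda$. Hence, for $i\ne j$, the expectation of $I_iI_j$ is at most $q^2+4q/\lambda$. It follows that
$$\operatorname{Var}\Bigl(\sum_jI_j\Bigr)\le\lambda q+\lambda^2\cdot\frac{4q}{\lambda}=5\lambda q.\qquad ■$$
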